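# Large Scale Partial Shipments: Nearly Tight Bounds on Primal Recovery for Random Instances

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how far the guarantees of Lagrangian primal recovery can be improved on the random partial shipment model that Vujanic, Mohajerin Esfahani, Goulart and Morari use as a benchmark. With $N$ customers, $M$ products and largest customer reward $\gamma=\Theta(M)$, the known bounds are $M$ fractional customers and a duality gap of $M\gamma$. We find the true orders, up to logarithmic factors, when $M\to\infty$ and $N\ge M^4$ is polynomial in $M$. The expected number of fractional customers is $\sqrt M$. With high probability, the duality gap is $\gamma\sqrt M/N$, but reoptimizing only the fractional customers loses at least order $\gamma$. To reach the order of the gap, about $M^{5/4}$ customers must be modified, which is more than there are coupling constraints. We give an algorithm that matches this number.**

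## I. Introduction

The subject of this paper is the partial shipment problem [4],

$$\left\{\begin{array}{ll}\text{minimize}&-\sum_{i=1}^N\big(K^iw^i+(\rho^i)^\top S^i\big)\\ \text{subject to}&\sum_{i=1}^N S^i\le b\\ &(w^i,S^i)\in X_i,\quad i=1,\dots,N,\end{array}\right.\tag{$\mathcal P$}$$

with subsystems

$$X_i=\{(w,S)\in\{0,1\}\times\mathbb R^M\mid 0\le S\le wD^i,\ \mathbf 1^\top S\ge\beta wq_i\}.$$

Customer $i$ orders the vector $D^i$, of size $q_i=\mathbf 1^\top D^i$. It receives either nothing or at least a $\beta$-fraction of its order. Serving it earns $K^i$, plus $\rho^i_j=r^i_j/D^i_j$ per unit of product $j$. The inventories $b$ couple the customers.

Vujanic et al. [15] solve the convexification of $\mathcal P$ through its dual. They keep the customers whose decisions are already feasible and reoptimize the others, of which there are at most $M+1$. This loses at most $(M+1)\gamma$, where $\gamma$ is the largest reward obtainable from one customer. They test the approach on random instances. We study the limits of these guarantees on that distribution.

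### *Previous Results and Current Contribution*

Duality gap estimates for separable problems go back to [1]. For $\mathcal P$, at most $M$ customers are fractional and the gap is at most $M\gamma$ [14]. Refinements and algorithmic versions appear in [13], [10], [6]. These additive bounds do not vanish as $N$ grows.

For random binary programs with $n$ variables, the gap does vanish. With one constraint it is of order $\log^2n/n$ [11], [8]. The upper bound extends to any fixed number of constraints [7], and for several distributions it holds with polynomial dependence on that number [2], [3]. Dual decomposition of random two-stage packing programs is analyzed in [5]. To our knowledge, none of this work covers $\mathcal P$ or determines the exponent of the number of constraints.

We prove the following for the distribution of [15], with $N\ge M^4$ polynomial in $M$. All orders are up to logarithmic factors.

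- The expected number of fractional customers is $\sqrt M$.
- With high probability the duality gap is $M^{3/2}/N$, a factor $N\sqrt M$ below the known bound.
- With high probability the rectification step of [15] loses at least order $M$. Attaining the order of the gap requires changing $M^{5/4}$ customers, and that many suffice.

We borrow from [11], [7], [2] the use of reduced costs and the idea of filling unused capacity with nearly indifferent variables. Lemma 4 plays the role of the conditioning arguments in [7], [2]. The leave-one-out and net arguments are standard techniques.

Section II describes the model and its convexification. Section III gives the algorithm and the lower bounds. The proofs are in the Appendix.

*Notation*

As in [15], $J_{\mathcal P}(x)$ is the objective value of $x$, and $J^\star_{\mathcal P}$, $J^\star_{\mathcal D}$ are the primal and dual optimal values. We put $\ell=\log^2M$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$. Positive constants $c,C$ depend only on $a_1,a_2,A$ below and may change between occurrences. We always take $M$ sufficiently large. An event is *negligible* if its probability is $M^{-\omega(1)}$. It holds *with high probability* (w.h.p.) if its probability tends to one.

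## II. Duality for random partial shipments

*Assumption 1:* We have $\beta=0.6$, and the data are independent and continuously distributed, with

$$D^i_j\sim U[1,100],\quad K^i\sim U[1,100],\quad r^i_j\sim U[1,15],\quad b_j\sim U[a_1N,a_2N].$$

Here $10\le a_1<a_2\le25$ are fixed. Moreover, $M\to\infty$ and $M^4\le N\le M^A$ for a fixed $A$.

Every inventory range in [15, Table I] has this form.

At prices $\lambda\ge0$, the profit from serving customer $i$ is

$$v_i(\lambda)=K^i+\max\{(\rho^i-\lambda)^\top S\mid(1,S)\in X_i\}.$$

We call a maximizer a *best shipment*. The dual problem is

$$-J^\star_{\mathcal D}=V(b)\doteq\min_{\lambda\ge0}\ \lambda^\top b+\sum_i v_i(\lambda)_+ .\tag{$\mathcal D$}$$

An *inner solution* maximizes $K^iw+(\rho^i-\lambda)^\top S$ over $\operatorname{conv}(X_i)$. A customer is *tied* if it has more than one inner solution.

Best shipments are greedy. Dropping the index $i$, consider the nondecreasing step function

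$$W(\nu)=\sum_jD_j\big(\mathbb 1\{\lambda_j-\rho_j<\nu\}-\beta\big).$$

Almost surely no subset of the demands sums to $\beta q$, so $W$ changes sign at a unique *threshold* $\mu$. The threshold is 1-Lipschitz in $\|\lambda\|_\infty$, and adding $\alpha\mathbf 1$ to $\lambda$ adds $\alpha$ to it.

Put $e_j=\rho_j-\lambda_j+\mu$, and call the first product with $e_j=0$ the *pivot*. If $\mu>0$, the best shipments are those of total $\beta q$ that are full where $e_j>0$ and zero where $e_j<0$. By linear programming duality,

$$v=K+\min_{\nu\ge0}\sum_j\varphi_j(\nu),\qquad\varphi_j(\nu)=\big(r_j-(\lambda_j-\nu)D_j\big)_+-\beta\nu D_j,\tag{1}$$

and the minimum is attained at $\mu_+$.

### A. The convexification and its fractional customers

Replacing each $X_i$ by its convex hull gives a linear program $\mathcal P_{\rm LP}$ with value $J^\star_{\mathcal D}$. Given the demands, its objective and right-hand side have densities. Its optimizer $x^\star_{\rm LP}$ and its optimal price $\lambda^\star$ are therefore almost surely unique.

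We write the $i$-th part of $x^\star_{\rm LP}$ as $(\bar w^i,\bar w^is^i)$, where $s^i$ is a best shipment at $\lambda^\star$. Let $F$ count the *fractional* customers, those with $0<\bar w^i<1$.

*Theorem 1:* Under Assumption 1, $\mathbb E F=\tilde\Theta(\sqrt M)$.

*Proof:* See Appendix C. ∎

### B. The cost of leaving the convexified solution

From now on $v_i,\mu_i,e^i$ are evaluated at $\lambda^\star$ unless another price is indicated. Appendix B shows that, outside a negligible event, all $\lambda^\star_j$ and $\mu_i$ are at least $0.004$.

For $x$ feasible in $\mathcal P_{\rm LP}$, put

$$z_i=w^i-\bar w^i,\qquad u^i=S^i-w^is^i,\qquad\sigma=b-\sum_iS^i.$$

Then $\sigma\ge0$, $\mathbf 1^\top u^i\ge0$ and $e^i_ju^i_j\le0$. Since $x^\star_{\rm LP}$ exhausts the inventories,

$$\sum_iz_is^i+\sum_iu^i+\sigma=0.\tag{2}$$

Substituting $\rho^i-\lambda^\star=e^i-\mu_i\mathbf 1$ into the objective gives

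$$\Gamma\doteq J_{\mathcal P}(x)-J^\star_{\mathcal D}=(\lambda^\star)^\top\sigma+\sum_i\Big(|v_iz_i|+\sum_j|e^i_ju^i_j|+\mu_i\mathbf 1^\top u^i\Big).\tag{3}$$

The $i$-th summand is the *reduced cost* of customer $i$.

Let $n(\tau)$ count the non-pivot pairs $(i,j)$ with $u^i_j\ne0$ and $|e^i_j|\le\tau$. The absolute value of the pivot entry of $u^i$ is at most $\mathbf 1^\top u^i$ plus the absolute values of the other entries. Hence, for $0<\tau\le1$,

$$\Big\|\sum_iu^i+\sigma\Big\|_1\le200\,n(\tau)+C\,\Gamma/\tau.\tag{4}$$

By (3), changing the total shipment of a served customer is never cheap. The following variant of Jeroslow's example [9] shows the consequence.

*Example 1:* Take one product, $D^i=10$, $K^i=1$, $r^i=0$ and $b=6k+3$ for an integer $0\le k<N$. The convexification serves $k+\frac12$ customers at the minimum quantity. The gap is $\frac12$ for every $N$, despite the continuous variables.

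Under Assumption 1 the sizes $q_i$ are of order $M$ and differ by order $\sqrt M$. Making up half a customer therefore takes about $\sqrt M$ exchanges. These disturb each product by about $M^{1/4}$ units, so that about $M^{5/4}$ units must be moved between products. The proofs make this picture precise.

## III. A solution algorithm and matching lower bounds

An untied customer with $v_i>0$ *offers the transfer* $j\to k$ if $s^i_j\ge1$, $s^i_k\le D^i_k-1$, and $j,k$ are adjacent in the ordering of the entries of $e^i$. The transfer moves up to one unit of its shipment from $j$ to $k$, at the price $e^i_j-e^i_k\ge0$ per unit.

A customer offers at most two transfers, one into its pivot and one out of it, and they can be used together. We split the untied customers into two halves by index.

**Algorithm 1** Recovery by Exchanges and Transfers

1. Compute $x^\star_{\rm LP}$ and $\lambda^\star$. Round each fractional $w^i$ independently, with mean $\bar w^i$.
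2. Reverse roundings one at a time, in the required direction, until $-100M\le\sum_iz_iq_i\le0$.
3. Let $\zeta=\ell M/N$. In the first half, pair the customers having $v_i\in(0,\zeta)$ with those having $v_i\in(-\zeta,0)$, in index order. *Exchanging* a pair reverses both decisions, and changes $\Delta\doteq\sum_iz_iq_i+1/N$ by some amount $Z$. Reserve the first $C\log N$ pairs.
4. While $\Delta<-\sqrt M$, exchange the next unreserved pair with $Z\in[\sqrt M,2\sqrt M]$.
5. By enumeration, exchange a subset of the reserved pairs so that $|\Delta|\le1/N$.
6. Let $y=\sum_iz_is^i$. Change the total shipment by $(\mathbf 1^\top y/M)\mathbf 1-y$, using transfers of the second half whose largest price is as small as possible.

Step 5 examines $N^{O(1)}$ subsets, and Step 6 is a sequence of maximum flow problems.

*Theorem 2:* Under Assumption 1, w.h.p.

$$J^\star_{\mathcal P}-J^\star_{\mathcal D}=\tilde\Theta(M^{3/2}/N).$$

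Moreover, w.h.p. Algorithm 1 returns a feasible $\hat x$ with $J_{\mathcal P}(\hat x)-J^\star_{\mathcal D}=\tilde O(M^{3/2}/N)$. It differs from $x^\star_{\rm LP}$ in $\tilde O(\sqrt M)$ binary variables and in $\tilde O(M^{5/4})$ customers.

*Proof:* See Appendix D. ∎

Since $V(b)\ge(\lambda^\star)^\top b$, the optimal reward is $\Theta(NM)$. The relative gap is thus $\tilde\Theta(\sqrt M/N^2)$, compared with the bound $O(M/N)$ of [15].

*Theorem 3:* Under Assumption 1 there is a constant $\kappa$ such that, w.h.p., every feasible $x$ that differs from $x^\star_{\rm LP}$ in $n$ customers satisfies

$$J_{\mathcal P}(x)-J^\star_{\mathcal P}\ \ge\ \begin{cases}\tilde\Omega\big(M^{3/2}/(n+\sqrt M)\big)&\text{if }n\le M/\ell^3,\\[2pt] \tilde\Omega\big(M^{5/2}/N\big)&\text{if }n\le M^{5/4}/\ell^\kappa.\end{cases}$$

*Proof:* See Appendix D. ∎

Algorithm 1 of [15], with its averaging run to the limit, changes only the $F$ fractional customers. By Theorems 1 and 3, it loses $\tilde\Omega(M)=\tilde\Omega(\gamma)$ w.h.p. Even the best possible choice of $M+1$ customers to reoptimize leaves a loss $\tilde\Omega(M)$ times the duality gap. The integer optimum itself differs from $x^\star_{\rm LP}$ in $\tilde\Omega(M^{5/4})$ customers.

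*Remark 1:* Our results are asymptotic and do not cover the sizes $N\le12M$ tested in [15]. Those experiments also use a variant that recomputes the continuous variables of all customers. Theorem 3 gives no lower bound for that variant.

## APPENDIX

### A. A single customer

For one product, let $h(\theta)=\mathbb E[D\,\mathbb 1\{\rho>\theta\}]/\mathbb ED$, where $\mathbb ED=50.5$. Then

$$h(0.02)\ge13/14,\qquad h(0.17)\le\frac{\mathbb E r^2}{9999\cdot0.17^2}<0.3.$$

The density of $\rho$ is at most 8. The density of $(D,\rho)$ is bounded below on $[85,86]\times[0.015,0.172]$. Thus $h$ is Lipschitz, and $h'\le-c$ on $[0.015,0.172]$.

Call a price *regular* if it can be written as $\lambda=\theta+t\mathbf 1$ with

$$t\in[0.004,2],\qquad h(\theta_j)\in[0.3,0.9]\ \text{ for all }j,\qquad\frac1M\sum_jh(\theta_j)=\beta.$$

Then $\theta_j\in[0.02,0.17]$. Call it *balanced* if also $p(\lambda)\doteq\mathbb P(v(\lambda)>0)\in[0.3,0.9]$. Put $\varepsilon=\sqrt{\ell/M}$.

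*Lemma 1:* Fix a regular $\lambda$, an interval $U$ of length $\zeta$, and any interval $U'$.

(a) Outside a negligible event, $|\mu-t|\le\varepsilon$ and $|q-50.5M|\le\sqrt{\ell M}$.

(b) For $\tau\ge1/N$, the expected number of non-pivot products with $|e_j|\le\tau$ is at most $C\ell M\tau$.

(c) We have $\mathbb P(v\in U)\le C\zeta/\sqrt M$. For each $j$, the function $\mathbb P(v\in U,q\in U'\mid D_j,r_j)$ varies by at most $C\zeta/M$.

If $\lambda$ is balanced, the following also hold.

(d) For $U\subset[-1,1]$, we have $\mathbb P(v\in U)\ge c\zeta/\sqrt M$. Given $v\in U$, the density of $q$ is at least $c/\sqrt M$ on 90% of the interval $50.5M+[-2\sqrt M,2\sqrt M]$.

(e) For $j\ne k$ and $\tau\le M^{-2}$, the transfer $j\to k$ is offered at a price at most $\tau$ with probability at least $c\tau/(\ell M)$.

*Proof:* (a) We have $\pm\mathbb EW(t\pm\varepsilon)\ge c\sqrt{\ell M}$, so Hoeffding's inequality applies. It also gives the bound on $q$.

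The same argument gives a stronger fact. Delete any fixed set of at most four products. Outside a negligible event, the remaining terms of $W$ sum to less than $-400$ at $t-\varepsilon$ and to more than $400$ at $t+\varepsilon$. On this event, whatever the deleted data are, $v$ equals

$$\tilde v=K+\min_{|\nu-t|\le\varepsilon}\sum_j\varphi_j(\nu).$$

Changing or deleting one product changes $\tilde v$ by $O(1)$. By the Efron–Stein inequality, $\operatorname{Var}\tilde v=O(M)$.

(b) Delete products $j,k$, leaving a function $W^\circ$. If $j$ is the pivot, its breakpoint $\lambda_j-\rho_j$ lies in the interval $\{|W^\circ|\le200\}$. This interval has at most 400 interior breakpoints, since every jump is at least one.

Outside a negligible event, it lies in $[t-\varepsilon,t+\varepsilon]$, and every subinterval of the latter of length $\ell/M$ contains at least $c\ell$ breakpoints. Its length is then at most $\ell/M$. By the density bound, the probability that $j$ is the pivot and $|e_k|\le\tau$ is at most $C\ell\tau/M$. Sum over $j,k$.

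(c) Let $L=\{k\ne j\mid D_k\le5\}$. Let $G$ be the event of (a), with $j$ deleted, intersected with $\{|L|\ge M/50\}$. Its complement is negligible.

Products in $L$ have $\rho_k\ge0.2>\theta_k+\varepsilon$. Hence $G$ does not depend on $(r_k)_{k\in L}$, and on $G$

$$v=\sum_{k\in L}r_k+R,$$

where $R$ is determined by the other data. Given those data, the sum consists of independent uniform variables. Its density is $O(M^{-1/2})$ and has Lipschitz constant $O(M^{-1})$.

Changing $(D_j,r_j)$ changes $R$ by $O(1)$, and it changes $\mathbb 1\{q\in U'\}$ with probability $O(M^{-1/2})$. Off $G$, integration over $K$ bounds the contribution by $\zeta\,\mathbb P(G^c)$. Both claims follow.

(d) Balance and the variance bound give $|\mathbb E\tilde v|\le C\sqrt M$. For every $\alpha>0$ there is therefore a constant $C_\alpha$ such that

$$G'=G\cap\big\{\big|R+8|L|\big|\le C_\alpha\sqrt M\big\}$$

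has probability at least $1-\alpha$. On $G'$, the local central limit theorem gives $v\in U$ conditional probability at least $c_\alpha\zeta/\sqrt M$.

The values of $q$ at which $\mathbb P(G'\mid q)<1/2$ have total probability at most $2\alpha$. On the stated interval the density of $q$ is at least $c/\sqrt M$. For small fixed $\alpha$, these values thus occupy at most 10% of it. Together with (c), this proves (d).

(e) Delete $j,k$, leaving a customer with threshold $\mu^\circ$ and profit $v^\circ$. The proof of (b) applies to it. With probability at least $0.9$, it has no breakpoint in $(\mu^\circ,\mu^\circ+g)$, where $g=c/(\ell M)$.

By balance, (a) and (c), with probability at least $0.3-o(1)$ we have $|\mu^\circ-t|\le\varepsilon$ and $v^\circ$ is large enough to force $v>0$ for all values of the deleted data. Given both events, the conditions

$$D_j,D_k\in[85,86],\qquad\mu^\circ<\lambda_j-\rho_j<\lambda_k-\rho_k<\min\{\lambda_j-\rho_j+\tau,\ \mu^\circ+g\}$$

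hold with probability at least $c\tau g$. Just after $\mu^\circ$ we have $W^\circ\in(0,100]$. The products $j,k$ therefore receive together $\beta(D_j+D_k)-W^\circ\in[2,104]$ units, with $j$ filled first. So the transfer is offered. ∎

### B. The optimal prices

Let $Q=[a_1N,a_2N]^M$ and $\bar b=\mathbf 1^\top b/M$. Outside a negligible event, $\beta b_j/\bar b\in[0.34,0.86]$ for all $j$. Define $\bar\theta$ by $h(\bar\theta_j)=\beta b_j/\bar b$, put $\delta=\ell/\sqrt M$, and let

$$\Lambda=\{\bar\theta+\alpha\mathbf 1+\pi\mid0.005\le\alpha\le1,\ \|\pi\|_\infty\le\delta\}.$$

By monotonicity of $h$, every price in $\Lambda$ is regular, with $|t-\alpha|\le\delta$. Every price within $\delta$ of $\Lambda$ in the maximum norm is regular as well.

*Lemma 2:* Outside a negligible event, the following hold.

(a) For all $\lambda\in[0,3]^M$ and all inner solutions at $\lambda$,

$$\Big\|\frac1N\sum_iS^i-d(\lambda)\Big\|_\infty\le C\sqrt{M\ell/N},$$

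where $d(\lambda)$ is the expected shipment in an inner solution.

(b) Take any $n$ customers, any $\tau\ge0$, and any numbers $\lambda_j,\nu_i\in[0,3]$. At most $C(nM\tau+(n+M)\ell)$ of their pairs $(i,j)$ satisfy $|\rho^i_j-\lambda_j+\nu_i|\le\tau$.

(c) For all $\lambda\in\Lambda$ and all $i$, we have $\mu_i\in[0.004,2]$ and $|q_i-50.5M|\le\sqrt{\ell M}$. For any best shipments $s^i$ at $\lambda$, and any $z$ with at most $M/\ell^3$ nonzero entries,

$$\Big\|\sum_iz_is^i\Big\|_1\ge cM\|z\|_2.\tag{5}$$

*Proof:* (a) Divide $[0,3]^M$ into cubes of side $1/N$, and choose a corner of each. A customer has the same unique inner solution throughout a cube unless, at the corner, either $|v|\le100M/N$ or two of the numbers $0,\rho_1-\lambda_1,\dots,\rho_M-\lambda_M$ are within $2/N$. This has probability $O(M^2/N)=O(N^{-1/2})$.

Apply Hoeffding's inequality to these indicators and to the shipments at the corner. The failure probability $e^{-cM\ell}$ permits a union bound over the $(3N)^M$ cubes.

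(b) We may assume $\tau\le1$. Round all parameters to multiples of $1/N$. There are $N^{O(n+M)}$ choices of customers and parameters. For each choice, the count is a sum of independent indicators with total mean $O(nM\tau+M)$. Chernoff's bound gives the claim.

(c) Condition on $b$, and apply Lemma 1(a) at $\bar\theta+\mathbf 1$ to every customer. The shift and Lipschitz properties of the threshold give $|\mu_i-\alpha|\le\delta+\varepsilon$ throughout $\Lambda$.

Consequently $s^i_j$ equals $\tilde s^i_j=D^i_j\mathbb 1\{\rho^i_j>\bar\theta_j\}$ unless $|\rho^i_j-\bar\theta_j|\le3\delta$. By Chernoff's bound, $\|s^i-\tilde s^i\|_1\le C\delta M$ for all $i$.

The $\tilde s^i_j$ are independent and bounded, with variance at least $c$. Fix a unit vector $z$. By symmetrization and the Paley–Zygmund inequality, each coordinate of $\sum_iz_i\tilde s^i$ has absolute value at least $c$ with probability at least $c$. The coordinates are independent, so (5) holds for $\tilde s$ except with probability $e^{-cM}$.

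The admissible unit vectors have a $(1/M)$-net of size at most $(3MN)^{M/\ell^3}=e^{o(M)}$. Passing from the net to all of them costs $o(M)$. Replacing $\tilde s$ by $s$ costs at most $C\delta M\|z\|_1\le CM/\sqrt\ell$. ∎

*Lemma 3:* Outside a negligible event, $\lambda^\star$ lies in $\Lambda$ and is balanced, and at most $M$ customers are tied.

*Proof:* For regular $\lambda$, Lemma 1(a) shows that the best shipment of product $j$ equals $D_j\mathbb 1\{\rho_j>\theta_j\}$ except with probability $O(\varepsilon)$. Changing one product changes $\tilde v$ by $O(1)$, so Lemma 1(c) gives $\mathbb P(v>0\mid D_j,r_j)=p(\lambda)+O(M^{-1/2})$. Hence

$$d_j(\lambda)=50.5\,p(\lambda)h(\theta_j)+O(\varepsilon).$$

Minimize the dual objective over the parameters $(\alpha,\pi)$ of $\Lambda$. Let $Ng$ be a subgradient with respect to $\lambda$ that certifies optimality. By Lemma 2(a),

$$g_j=b_j/N-50.5\,p\,h(\theta_j)+O(\varepsilon),\qquad\mathbf 1^\top g/M=\bar b/N-30.3\,p+O(\varepsilon).$$

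By (1), $v/M$ concentrates at $\frac1M\sum_j\mathbb E(r-\theta_jD)_+-30.3\,t$. Each expectation lies in $[0.28,8]$, the lower bound coming from the event $D\le5$. Thus $p=1-o(1)$ at $\alpha=0.005$, and $p=o(1)$ at $\alpha=1$. At either endpoint $\mathbf 1^\top g$ has the wrong sign for optimality.

It follows that $\mathbf 1^\top g=0$ and $p=\bar b/(30.3N)+O(\varepsilon)\in[0.3,0.9]$. Therefore

$$g_j=\frac{\bar b}{\beta N}\big(h(\bar\theta_j)-h(\theta_j)\big)+O(\varepsilon).$$

If $g\ne0$, there are $j,k$ with $g_j<0<g_k$. Optimality forces $\pi_j=\delta$ and $\pi_k=-\delta$. Then $\theta_j\ge\bar\theta_j+\delta$ or $\theta_k\le\bar\theta_k-\delta$. Since $\varepsilon=o(\delta)$, either contradicts the last display. So $g=0$, and the minimizer is $\lambda^\star$.

For a positive price, define its *cell* as the set of total shipments of its inner solutions. The function $V$ is piecewise linear, so almost surely $b$ is interior to the cell of $\lambda^\star$. It then has a preimage in the relative interior of the product of the inner solution sets. Every preimage is optimal, so uniqueness forces this product to have dimension at most $M$. Each tied customer contributes at least one dimension. ∎

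The next lemma lets us treat the untied customers as independent of $\lambda^\star$.

*Lemma 4:* Let $E$ be a property of a price and a list of between $N-M$ and $N$ customers. Suppose that it has probability at most $\chi$ for every fixed balanced price and independent customers. Then it holds for $\lambda^\star$ and the untied customers with probability at most $\chi+\tilde O(M^{-1/2})$.

*Proof:* Let $\xi$ be the customer data and $\xi'$ an independent copy. Consider the triples $(b,\xi,\xi')$, with $b\in\mathbb R^M$, for which $b$ is interior to the cell of a positive price $\lambda$ and no customer of $\xi'$ is tied at $\lambda$. This $\lambda$ is the unique optimal price.

Swap each untied customer with its copy, and add the resulting change in total shipment to $b$, obtaining $b'$. The cell is translated by the same vector. Hence the optimal price and the tied set are unchanged, and the map is an involution.

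For each tied set, the map permutes the data and translates each of finitely many cells. It therefore preserves the product of Lebesgue measure and the law of $(\xi,\xi')$.

By Lemmas 2(a) and 3, $\|b'-b\|_\infty\le C\sqrt{NM\ell}$ outside a negligible event. Thus $b'\notin Q$ has probability $O(M\sqrt{M\ell/N})=\tilde O(M^{-1/2})$. Apart from these exceptions, the map sends the event in question into the event that $\lambda^\star$ is balanced and $E$ holds for the copies. The copies are independent of $\lambda^\star$ and of the tied set, so this event has probability at most $\chi$. ∎

*Lemma 5:* Fix $101\le Y\le M^{1/3}$. There is $\eta_Y=\tilde O(MY^2/N)$, with $\eta_Y\ge M/N$, such that the following hold with probability $1-\tilde O(M^{-1/2})$.

(a) For a suitable $\tau=\tilde O(Y/N)$, the second half offers $\tilde O(MY)$ transfers of price at most $\tau$. They can realize every change $y$ with $\mathbf 1^\top y=0$ and $\|y\|_\infty\le301Y$.

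(b) Delete at most one tied customer, and change each inventory by at most $Y-101$. Every optimal price $\lambda'$ of the resulting convexified problem satisfies $\|\lambda'-\lambda^\star\|_1\le\eta_Y$.

*Proof:* (a) By Lemma 4, we may fix a balanced price and take independent customers. Put $\tau=Y\ell^2/N$. Lemma 1(b) and Chernoff's bound limit the number of transfers to $C\ell NM\tau$.

Split the products into two parts, the smaller of size $a$. By Lemma 1(e), the expected number of customers offering such a transfer across the split, in a given direction, is at least $c\ell Ya$. This number is below $301Ya$ with probability at most $e^{-c\ell a}$. A union bound over the splits and the max-flow min-cut theorem prove (a).

(b) By Lemmas 1(d) and 4, the first half contains at least $c\sqrt M$ customers with $v_i\in(0,M/N)$, and as many with $v_i\in(-M/N,0)$.

Let $\|y\|_\infty\le Y$. Fractionally adding or removing at most $3Y$ of these customers produces the total $\mathbf 1^\top y$. Part (a) realizes the remainder. So the untied customers can change their consumption by $y$ at reduced cost at most $\eta_Y$.

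Let $V'$ be the value function after the deletion, and let $b^\circ$ be what the remaining customers consume in $x^\star_{\rm LP}$. With weak duality we obtain

$$0\le V'(b^\circ)+(\lambda^\star)^\top y-V'(b^\circ+y)\le\eta_Y\qquad(\|y\|_\infty\le Y).$$

The new inventory is within $Y-1$ of $b^\circ$, and $\lambda'$ is a supergradient of $V'$ there. Hence $(\lambda^\star-\lambda')^\top y'\le\eta_Y$ whenever $\|y'\|_\infty\le1$. ∎

*Lemma 6:* We have $\mathbb EF=\tilde O(\sqrt M)$. For fixed $\zeta\ge M/N$ and $\tau\ge1/N$, the following hold w.h.p.

(a) At most $\tilde O(N\zeta/\sqrt M)$ customers have $|v_i|\le\zeta$. In particular $F=\tilde O(\sqrt M)$.

(b) At most $C\ell^2NM\tau$ non-pivot pairs have $|e^i_j|\le\tau$.

(c) The distance from $\sum_i\bar w^i$ to the integers is at least $1/\ell$.

*Proof:* Put $\eta=\eta_{101}$. Let $\lambda^{-i}$ be the optimal price without customer $i$. It is independent of that customer.

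On the events of Lemmas 3 and 5, consider a tied customer with $|v_i|\le\zeta$. Its price $\lambda^{-i}$ is regular, and $|v_i(\lambda^{-i})|\le\zeta+100\eta$. By Lemma 1(c), the expected number of customers with these last two properties is $O(N(\zeta+\eta)/\sqrt M)$.

Fractional customers are tied and have $v_i=0$. On the exceptional events we still have $F\le M$ [14]. This proves the bound on $\mathbb EF$.

Markov's inequality now gives (a) for the tied customers, and Lemma 2(b) gives (b) for them. For the untied customers, both claims follow from Lemmas 1 and 4 and Markov's inequality.

For (c), note first that $F\ge1$ almost surely on the events of Lemmas 2 and 3. Otherwise $\mathbf 1^\top b$ would equal one of the finitely many subset sums of the $\beta q_i$.

Suppose a fractional customer has several best shipments. At $\lambda^{-i}$ it then has $|v_i|\le100\eta$ and a non-pivot product with $|e^i_j|\le2\eta$. By Lemma 1(b) and integration over $K^i$, the expected number of such customers is $O(N\ell M\eta^2)=\tilde O(M^3/N)=o(1)$. So w.h.p. the shipment $s^i$ of the first fractional customer is a vertex of its shipment polytope.

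Fix the customer data, this index $i$, and this vertex $s$. There are finitely many choices of $(i,s)$. Replacing $b$ by $b+\alpha s$ replaces $\bar w^i$ by $\bar w^i+\alpha$ and leaves the other customers optimal, as long as $\bar w^i+\alpha\in(0,1)$.

By uniqueness, the inventories in question thus form, up to a null set, disjoint segments. Along each one, $\sum_i\bar w^i$ increases linearly by exactly one. A fraction $2/\ell$ of each segment violates (c). Segments that leave $Q$ account for probability $O(M/N)$, so Fubini's theorem proves (c). ∎

### C. Proof of Theorem 1

The upper bound is in Lemma 6. For the lower bound, it suffices to show that customer $N$ is fractional with probability $\tilde\Omega(\sqrt M/N)$.

In this proof $V$ and $\lambda^\star$ refer to the first $N-1$ customers, for which the lemmas hold unchanged. Let $s$ be the best shipment of customer $N$ at $\lambda^\star$. We use Lemma 2(c) for all $N$ customers. Its failure is negligible, also compared with $\sqrt M/N$.

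*Step 1: Prices respond to the shipment $s$.* For an integer $T=\tilde O(1)$, let

$$R=V(b)-T(\lambda^\star)^\top s-V(b-Ts).$$

We claim that $R>M/N$ on the events of Lemma 6, if $T$ is a sufficiently large power of $\ell$, rounded up.

Suppose not. Take an optimizer for the inventory $b-Ts$, with slack $\sigma$. Then (3) and (4) hold with $R$ in place of $\Gamma$, and (2) holds with $Ts$ added on the left. Taking $\tau=1/N$ in (4) and Lemma 6(b), we get

$$\Big\|Ts+\sum_{i<N}z_is^i\Big\|_1=\tilde O(M),$$

with a bound independent of $T$.

The customers with $|v_i|>M/N$ have $\sum|z_i|\le1$, so omitting them changes this norm by at most $100M$. By Lemma 6(a), only $\tilde O(\sqrt M)$ customers remain. Now (5) gives $cMT\le\tilde O(M)$, which is false for our choice of $T$.

By concavity, every supergradient $\lambda'$ of $V$ at $b-Ts$ therefore satisfies

$$(\lambda'-\lambda^\star)^\top s>\zeta\doteq M/(TN).$$

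*Step 2: Customer $N$ becomes indifferent along the segment.* Put $\eta=\eta_{100T+101}$. W.h.p. $b$ and the first $N-1$ customers satisfy Lemmas 3, 5 and 6, and $b$ is at least $100T$ from the boundary of $Q$. Condition on such data.

By Lemma 1(b),(d) and integration over $K^N$, with probability at least

$$c\zeta/\sqrt M-C\zeta\ell M\eta\ \ge\ c\zeta/(2\sqrt M)$$

we have $0<v_N(\lambda^\star)<\zeta$ and $|e^N_j|>2\eta$ for all non-pivot products. By Lemma 5(b), $s$ then remains a best shipment at every optimal price for $b-\alpha s$, $0\le\alpha\le T$.

The concave function $\alpha\mapsto V(b-\alpha s)+\alpha(K^N+(\rho^N)^\top s)$ has positive slope at $0$. By Step 1 it has negative slope at $T$. At its maximizer, some supergradient $\lambda'$ of $V$ satisfies $v_N(\lambda')=0$.

*Step 3: Translation.* Fix all customer data. For each vertex $s$ of the shipment polytope of customer $N$, let $A_s$ be the set of inventories at which $V$ has a supergradient $\lambda'$ with $v_N(\lambda')=0$ and with $s$ as a best shipment. Almost surely $A_s$ is a null set, because $V$ has finitely many gradients.

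At an inventory in $A_s+\alpha s$ with $0<\alpha<1$, the choice $(\alpha,\alpha s)$ for customer $N$ is part of an optimizer of the full convexified problem. By uniqueness, the sets $A_s+(0,1)s$ are disjoint up to null sets, and customer $N$ is fractional on them.

Up to a null set, $A_s+(0,T]s$ is covered by $T$ translates of $A_s+(0,1)s$, each by at most $100T$ per coordinate. Since $b$ is uniform on $Q$, Step 2 yields

$$\mathbb P(0<\bar w^N<1)\ge\frac{c\zeta}{T\sqrt M}=\tilde\Omega(\sqrt M/N).\qquad∎$$

### D. Proofs of Theorems 2 and 3

*Upper bounds.* We use the following result.

*Theorem 4 (Lueker [12]):* There is a constant $C$ such that, for $0<\chi<1/3$, with probability at least $1-\chi$ the subset sums of $\lceil C\log(1/\chi)\rceil$ independent $U[-1,1]$ variables come within $\chi$ of every point of $[-\frac12,\frac12]$.

After Step 1 of Algorithm 1, Hoeffding's inequality gives, w.h.p.,

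$$\Big\|\sum_iz_is^i\Big\|_\infty\le100\sqrt{F\ell},\qquad\Big|\sum_iz_iq_i\Big|\le100M\sqrt{F\ell}.$$

Since $M\le q_i\le100M$, Step 2 ends after $O(\sqrt{F\ell})$ reversals. By Lemma 6(a), the first norm is then $\tilde O(M^{1/4})$.

By Lemma 4, we may analyze the pairs at a fixed balanced price, with independent customers. By Lemma 1(d), w.h.p. there are at least $c\ell\sqrt M$ pairs. They are independent given their indices. Convolving the two densities in Lemma 1(d) shows that $Z$ has density at least $c/\sqrt M$ on all of $[-2\sqrt M,2\sqrt M]$.

Thus w.h.p. at least $100\sqrt M$ pairs are eligible in Step 4, and this many suffice to reach $|\Delta|\le\sqrt M$. The law of $Z$ is also a mixture in which the uniform law on $[-2\sqrt M,2\sqrt M]$ has constant weight. Theorem 4 with $\chi=1/(2N\sqrt M)$ shows that Step 5 succeeds w.h.p.

We next bound the effect of Step 4 on a product $j$. Two independent customers meet the conditions on their profits and on $Z$ with probability at least $c\zeta^2/M$. By Lemma 1(c), conditioning on $(D_j,r_j)$ for either of them changes this probability by $O(\zeta^2/M^{3/2})$. For an eligible pair, the law of these data therefore has density $1+O(M^{-1/2})$ with respect to the original law.

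By Lemma 1(a), both members have expected best shipment $50.5\,h(\theta_j)+O(\varepsilon)$ of product $j$. Each exchange thus changes its consumption by $O(\varepsilon)$ in expectation. By Hoeffding's inequality, all partial sums over the first $100\sqrt M$ eligible pairs are $\tilde O(M^{1/4})$ in every product. Step 5 adds $O(\log N)$.

In Step 6 we therefore have $\|y\|_\infty=\tilde O(M^{1/4})$ and $-2/N\le\mathbf 1^\top y\le0$. Lemma 5(a) provides the required change with $\tilde O(M^{5/4})$ transfers, each of price $\tilde O(M^{1/4}/N)$. The resulting slack is $\sigma=-(\mathbf 1^\top y/M)\mathbf 1\ge0$, so $\hat x$ is feasible.

In (3), the slack costs $O(1/N)$, the exchanges cost $O(\sqrt M\zeta)$, and the transfers cost $\tilde O(M^{3/2}/N)$. This proves the upper bounds of Theorem 2.

*Lower bounds.* Work on the events of Lemmas 2, 3 and 6. Let $x$ be feasible for $\mathcal P$. Call it *sparse* if $z$ has at most $M/\ell^3$ nonzero entries.

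Summing the coordinates of (2) and using (3) gives $|\sum_iz_iq_i|\le C\Gamma$. Lemma 6(c) gives $|\sum_iz_i|\ge1/\ell$. Hence

$$50.5\,M/\ell\le\sqrt{\ell M}\,\|z\|_1+C\Gamma.$$

So either $\Gamma\ge cM/\ell$ or $\|z\|_1\ge\sqrt M/\ell^{3/2}$. Outside the fractional customers, $z_i\in\{0,\pm1\}$. In the second case, therefore,

$$\|z\|_2^2\ge\frac{\|z\|_1^2}{\|z\|_1+F}=\tilde\Omega(\sqrt M).$$

Combine this with (2), (4) and (5). There is a deterministic $B=\tilde\Theta(M^{5/4})$ such that every sparse $x$ satisfies $\Gamma\ge cM/\ell$ or

$$B\le200\,n(\tau)+C\,\Gamma/\tau\qquad\text{for all }0<\tau\le1.\tag{6}$$

If $x$ is not sparse, choose $\zeta=\tilde\Theta(M^{3/2}/N)$ so that Lemma 6(a) allows at most $M/(2\ell^3)$ customers with $|v_i|\le\zeta$. These include all fractional customers. Then (3) gives

$$\Gamma\ge\zeta M/(2\ell^3)=\tilde\Omega(M^{5/2}/N).\tag{7}$$

For Theorem 2, take $\tau=cB/(\ell^2NM)$, which lies in $[1/N,1]$. For small $c$, Lemma 6(b) gives $200\,n(\tau)\le B/2$. So (6) implies $\Gamma\ge cB\tau=\tilde\Omega(M^{3/2}/N)$. The other two cases give larger bounds. This proves the lower bound on the duality gap.

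For Theorem 3, let $x$ differ from $x^\star_{\rm LP}$ in $n\le M^{5/4}/\ell^\kappa$ customers. Only these can have $u^i\ne0$, so Lemma 2(b) gives

$$n(\tau)\le C\big(nM\tau+(n+M)\ell\big).$$

For large $\kappa$ we have $(n+M)\ell=o(B)$. Taking $\tau=\min\{1,cB/(nM)\}$ in (6) gives $\Gamma\ge cB\tau$. Together with the alternative $\Gamma\ge cM/\ell$, this shows that every such sparse $x$ has

$$\Gamma=\tilde\Omega\big(M^{3/2}/(n+\sqrt M)\big).\tag{8}$$

If $n\le M/\ell^3$, then $x$ is sparse and (8) applies. In general one of (7) and (8) applies, and each gives $\Gamma=\tilde\Omega(M^{5/2}/N)$. Subtracting the duality gap, which is $\tilde O(M^{3/2}/N)$, changes neither order. ∎
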